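# Time-dependent shortest paths: exact waits and tight bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A driver crosses a consistent (FIFO) network whose travel times are continuous piecewise linear functions with rational coefficients. She may wait at nodes, within an integer bound for each stop and an integer bound $W$ for the whole trip, and only driving time is counted. We give an exact pseudo-polynomial algorithm for this $\mathcal{NP}$-hard problem with real-valued waits. After reading the input, it performs $\tilde{\mathcal O}(KmW)$ arithmetic operations, where $m$ is the number of arcs and $K$ is one plus the number of convex breakpoints. Under the Strong Exponential Time Hypothesis (SETH), this bound is optimal up to subpolynomial factors, and so is the known method for choosing the best departure time. Under the same hypothesis, no data structure built in polynomial time answers exact arrival queries in $\mathcal O(m^{1-\delta})$ time for a fixed $\delta>0$, even with one fixed origin and destination and affine travel times. All lower bounds hold on planar acyclic graphs of polylogarithmic pathwidth.

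**keywords:** Time-dependent networks, Shortest paths, Waiting, Dynamic programming, Distance oracles, Fine-grained complexity.

## 1 Introduction

A driver who goes from $o$ to $d$ in changing traffic can ask three questions. When will she arrive if she leaves now? When should she leave in order to drive as little as possible? And if stops are useful to her, where else should she stop, and for how long? The last question is the time-dependent shortest path problem with discounted waits (WTDSP) of Omer and Poss [17].

One run of Dijkstra's algorithm answers the first question when the network is *consistent*, meaning that entering an arc later never makes one leave it earlier. Exact methods for the other questions repeat such searches for many candidate times. We determine how many searches are enough. We then show, under SETH, that their cost can neither be shared nor moved to a preprocessing phase.

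### Literature review

The use of Dijkstra's algorithm in time-dependent networks goes back to Dreyfus [9]. Much work has since aimed at faster queries through preprocessing. Time-dependent contraction hierarchies [2] are exact and fast in practice, while the oracles of Kontogiannis and Zaroliagis [15] have guarantees but are approximate. Static planar graphs, in comparison, have exact oracles with almost linear space and polylogarithmic query time [7].

One exact oracle stores the arrival time as a function of the departure time. Foschini et al. [10] showed that, with affine travel times on $n$ nodes, this function has $n^{\Theta(\log n)}$ pieces in the worst case. Their lower bound uses the parametric shortest path constructions of Carstensen [6] and of Mulmuley and Shah [16], which Gajjar and Radhakrishnan [11] later made planar. The number of pieces is polynomial for bounded treewidth [4]. These bounds concern one representation, and they do not exclude other data structures.

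Foschini et al. also found the departure time of minimum travel time with one forward and one backward search per breakpoint. He et al. [13] designed methods that examine fewer breakpoints in practice.

Bounded waits at intermediate nodes were studied in discrete time by Cai et al. [5] and Dean [8]. Omer and Poss [17] proved that WTDSP is $\mathcal{NP}$-hard and solved its restriction to integer waits in $\mathcal O(mW^2+nW\log(nW))$ operations. They showed that real-valued waits can be strictly better, and for these they obtained approximation algorithms only. The problem is polynomial when only the total wait is bounded [18], and He et al. [12] classified related variants. Passing from integer to rational times can change the complexity: without consistency, Zeitz [20] showed that it turns weak $\mathcal{NP}$-hardness into strong $\mathcal{NP}$-hardness.

### Our contributions

Our first result is an exact pseudo-polynomial algorithm for WTDSP with real-valued waits (Theorem 1). Hence the problem is not strongly $\mathcal{NP}$-hard unless $\mathcal P=\mathcal{NP}$. After reading the input, the algorithm performs $\tilde{\mathcal O}(KmW)$ operations. Like [10, 12], it slides parts of a trip until they meet a breakpoint. The new point is that one number per breakpoint suffices despite the local and global bounds, and that these numbers can be computed by searches on grids of $\mathcal O(W)$ waits. For integer waits, the same search takes $\tilde{\mathcal O}(mW)$ operations.

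Our second result concerns preprocessing. Under SETH, no polynomial amount of it yields exact queries that are polynomially faster than Dijkstra's algorithm (Theorem 2). This holds without any waiting, for one origin-destination pair and affine travel times.

Finally, under SETH, the bounds $KmW$ for real waits, $mW$ for integer waits and $Km$ for the best departure time are optimal up to subpolynomial factors, for every polynomial relation between the parameters (Theorem 3). Fractional waits thus cost a factor $K$. The bound $mW$ is close to that of Abboud et al. [1] for bicriteria paths. We know of no earlier counterpart of the other two.

The lower bounds concern exact answers on worst-case instances with rational coefficients. These instances are planar and acyclic, with polylogarithmic pathwidth and numbers of logarithmic length. They rest on a small network in which a shortest path must spell out the digits of the current time.

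### Organization of the article

Section 2 fixes the notations. Section 3 describes a search on a grid of waits, from which Section 4 derives the exact algorithm. The network that reads the time is built in Section 5, and the lower bounds follow in Section 6.

## 2 Problems definition and notations

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m\ge n$ arcs, an origin $o$ and a destination $d$. The travel time $C_e$ of arc $e$ is a positive continuous piecewise linear function on $\mathbb R_+$ whose last piece is constant. Slopes, intercepts and breakpoints are rational. This includes the model of [17], where intercepts are integer. We write $A_e(t)=t+C_e(t)$.

**Assumption 1** (Consistency). *Every function $A_e$ is nondecreasing.*

A breakpoint is *convex* if the slope increases there. We denote by $I$ the total number of pieces, and by $K$ one plus the number of convex breakpoints. The waiting bounds $W\ge1$ and $W_v\ge 0$, $v\in V$, are integers.

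A *schedule* $(p,w)$ consists of a path $p=(v_1=o,\dots,v_\ell)$, in which nodes may repeat, and of waits $w_k\in[0,W_{v_k}]$. The driver is ready to leave $v_k$ at time $t_k$, where

$$t_1=w_1,\qquad t_{k+1}=A_{v_kv_{k+1}}(t_k)+w_{k+1}.$$

With $|w|=\sum_k w_k$, her travel time is $T(p,w)=t_\ell-|w|$. We study the following problems.

- WTDSP asks for the minimum, denoted opt, of $T(p,w)$ over the schedules with $v_\ell=d$ and $|w|\le W$.
- WTDSP$^I$ is its restriction to integer waits.
- DEPARTURE is the case of WTDSP where no arc enters $o$ and only $o$ allows waiting. After rescaling time, $W_o=W=1$.
- An *arrival query* $(t,t')$ asks whether one can leave $o$ at time $t$ and reach $d$ by time $t'$ without waiting.

Only finitely many paths can be completed by a given time. By compactness, the optima considered below are therefore attained whenever they are feasible.

To *truncate* a schedule is to replace each cumulative wait $\omega_k=w_1+\dots+w_k$ by $\min(\omega_k,W)$. This increases no individual wait. Assumption 1 gives the following.

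**Observation 1.** *Starting earlier, decreasing waits or truncating does not increase any $t_k$.*

Our lower bounds are for the word RAM and rely on SETH [14]. It states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be decided in $\mathcal O(2^{(1-\delta)N})$ time.

## 3 Label setting on a grid of waits

Let $\Omega$ be a finite set of rationals with least element $\omega_0$. Consider a driver who arrives at $v_0$ at time $t_0$ with a *credit* $\omega_0$. Each wait is added to her credit, which must stay in $\Omega$. Let $F(v,\omega)$ be her earliest arrival time at $v$ with credit $\omega$, before she waits at $v$. Algorithm 1 computes $F$. It differs from the label-setting algorithm of [17] by the general grid and by the sets $U_u$.

> Set $\theta(v_0,\omega_0)=t_0-\omega_0$, all other labels to $+\infty$, and $U_u=\Omega$ for $u\in V$.
>
> While some unmarked pair has a finite label:
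> 1. Mark an unmarked pair $(u,\omega)$ of minimum label.
> 2. For each $\nu\in U_u\cap[\omega,\omega+W_u]$, delete $\nu$ from $U_u$, and for each $(u,v)\in E$ set
> $$\theta(v,\nu)\leftarrow\min\{\theta(v,\nu),\ A_{uv}(\theta(u,\omega)+\nu)-\nu\}.$$
>
> Return $F(v,\omega)=\theta(v,\omega)+\omega$.

**Algorithm 1:** Search$(v_0,t_0,\Omega)$

**Proposition 1.** *Algorithm 1 computes $F$ in $\mathcal O(m|\Omega|\log(I|\Omega|))$ operations. In particular,* WTDSP$^I$ *can be solved in $\mathcal O(I+mW\log(IW))$ operations.*

*Proof.* Without the deletions, this is Dijkstra's algorithm on $V\times\Omega$. It is correct because each map $\theta\mapsto A_{uv}(\theta+\nu)-\nu$ is nondecreasing and never decreases its argument.

Pairs are marked by nondecreasing label. Once $\nu$ has been used at $u$, a later pair $(u,\omega)$ thus cannot improve any label through $\nu$, so the deletions change nothing. They ensure that each arc is examined at most once for each $\nu$. We use a heap for the labels, search trees for the sets $U_u$, and binary search to evaluate $A_e$.

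The value of WTDSP$^I$ is $\min_\omega\theta(d,\omega)$ after Search$(o,0,\{0,\dots,W\})$. □

We also need to search backward from a node $u$ and a time $\tau$. Extend $C_e$ by $C_e(0)$ to negative times. For $j\in\{0,\dots,W\}$, let $B(v,j)$ be the latest time at which one can leave $v$ and be ready to leave $u$ by time $\tau$, using integer waits of total $j$ after leaving $v$. The trivial path gives $B(u,0)=\tau$.

Reverse the arcs and replace $A_e$ by $t\mapsto-\max\{x:A_e(x)\le -t\}$. These maps have the two properties used in the proof above. Hence Search$(u,-\tau,\{0,\dots,W\})$ in the reversed network returns $-B$, within the same time bound.

## 4 An exact algorithm for real-valued waits

**Theorem 1.** *Under Assumption 1,* WTDSP *can be solved exactly in $\mathcal O(I+KmW\log(IW))$ arithmetic operations, on numbers whose length is polynomial in $W$ and in the input size.*

We start with a structural result. An *anchor* is a pair $s=(e,\tau)$, where $e=(u,v)$ is an arc and $\tau$ is a convex breakpoint of $C_e$. We set $v_s=v$ and $t_s=A_e(\tau)$. The credit of $s$ is

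$$\varphi_s=\max\{|w| : (p,w)\text{ is a schedule with } v_\ell=u,\ t_\ell\le\tau,\ |w|\le W\}.$$

Anchors with no such schedule are ignored. We add a dummy anchor with $v_s=o$ and $t_s=\varphi_s=0$.

A *continuation* of $s$ is a path from $v_s$ with waits that respect the local bounds, timed from an arrival at $v_s$ at time $t_s$. Appending it to a schedule that defines $\varphi_s$ and using Observation 1 gives the following.

**Observation 2.** *If a continuation of $s$ has total wait $x$ and ends at node $v$ at time $t$, then some schedule of total wait $\varphi_s+x$, with the same last wait, ends at $v$ by time $t$.*

An index $k$ is *fractional* if $w_k\notin\mathbb Z$. It is *anchored* if $k<\ell$ and $t_k$ is a convex breakpoint of the arc $(v_k,v_{k+1})$.

**Lemma 1.** *For every schedule $(p,w)$, some anchor $s$ has a continuation that ends at $v_\ell$ at time $t_\ell$, has at most one fractional wait, and whose total wait $x$ satisfies $\varphi_s+x\ge\min(|w|,W)$.*

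*Proof.* Among the schedules on $p$ with the same $t_\ell$ and total wait at least $|w|$, choose one that minimizes the number of fractional indices minus the number of anchored indices.

Suppose that $k<k'$ are fractional and that no index in $[k,k')$ is anchored. Add $\eta$ to the wait at index $k$, and adjust the wait at index $k'$ so that $t_{k'}$ is unchanged. Let $J\ni0$ be the maximal open interval of values of $\eta$ for which both waits stay fractional and no index in $[k,k')$ is anchored. This interval is bounded. On its closure the local bounds are respected, since they are integer.

For $i\in[k,k')$, the function $A_{v_iv_{i+1}}$ is nondecreasing and concave on the interval swept by $t_i$. The arrival time $g(\eta)$ at $v_{k'}$ is thus concave on $J$. The total wait changes by the convex function $\eta-g(\eta)+g(0)$, which is nonnegative at one endpoint of $J$. At that endpoint a wait becomes integer or an index becomes anchored. No index becomes fractional or ceases to be anchored, which contradicts our choice.

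Hence at most one fractional index follows the last anchored index. Let $s$ be the corresponding anchor, or the dummy anchor if no index is anchored. If the total wait up to that index is $\omega$, truncation gives $\varphi_s\ge\min(\omega,W)$. The rest of the schedule is the required continuation. □

Algorithm 2 computes the credits in chronological order. It stores at each node $v$ a set $L_v$ of pairs (arrival time, credit).

> Set $L_v=\emptyset$ for $v\in V$. Process the dummy anchor, then the other anchors by nondecreasing $\tau$. For an anchor $s$:
>
> 1. If $s=((u,v_s),\tau)$ is not the dummy anchor, compute $B$ for $(u,\tau)$ and set
> $$\varphi_s=\min\Big\{W,\ \max\big\{\omega+\min(W_v,B(v,j)-t)+j\big\}\Big\}.\tag{1}$$
> The maximum is over $v\in V$, $j\in\{0,\dots,W\}$ and $(t,\omega)\in L_v$ with $t\le B(v,j)$. Skip $s$ if there is no such choice.
> 2. Let $\Omega_s=\big((\varphi_s+\mathbb Z)\cup\mathbb Z\big)\cap[\varphi_s,W]$. Run Search$(v_s,t_s,\Omega_s)$ and insert every finite pair $(F(v,\omega),\omega)$ into $L_v$.
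>
> Return $\min\{t-\omega:(t,\omega)\in L_d\}$.

**Algorithm 2:** Exact algorithm for WTDSP

**Lemma 2.** *Formula (1) gives the correct credits, and only ignored anchors are skipped.*

*Proof.* We use induction on the processing order. By Observation 2, each $(t,\omega)\in L_v$ corresponds to a schedule that arrives at $v$ by time $t$ after waiting $\omega$ in total. Extend it by a wait of $\min(W_v,B(v,j)-t)$ and by the trip that defines $B(v,j)$, then truncate. This shows that (1) is at most the true credit.

Conversely, apply Lemma 1 to a schedule that defines $\varphi_s$. We get a continuation of an anchor $s'$, which precedes $s$ because travel times are positive. Let $v$ be the node of its fractional wait, or its last node if there is none. Say that it arrives there at time $t'$ and waits $f$, and that its integer waits total $i$ before and $j$ after this stop.

The truncated credits of the first part lie in $\Omega_{s'}$, so $L_v$ contains a pair $(t,\min(\varphi_{s'}+i,W))$ with $t\le t'$. Truncating the second part gives $B(v,\min(j,W))\ge t'+f$. Thus (1) is at least $\min(\varphi_{s'}+i+f+j,W)\ge\varphi_s$. □

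*Proof of Theorem 1.* By Lemma 2 and Observation 2, the returned value is at least opt.

For the converse, consider a continuation of an anchor $s$ that has total wait $x$ and ends at $d$ at time $t$. Define its *cost* as $t-\min(\varphi_s+x,W)$. Call it *regular* if all its waits are integer, or if exactly one is fractional and $\varphi_s+x=W$. In the second case its credits lie in $\varphi_s+\mathbb Z$ before the fractional wait and in $\mathbb Z$ after it. In both cases its truncated credits lie in $\Omega_s$, so the returned value is at most its cost.

Lemma 1, applied to an optimal solution, gives a continuation of cost at most opt with at most one fractional index $k$. If there is none, we are done. Otherwise, consider three events:

- (i) $w_k$ is integer;
- (ii) $\varphi_s+x=W$;
- (iii) some index $k'\ge k$ is anchored.

If none holds, vary $w_k$ alone over the maximal open interval on which none holds. There, $t$ is concave as in Lemma 1, and $\min(\varphi_s+x,W)$ is affine. The cost is thus at most opt at one endpoint, so we may assume that one of the events holds.

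In cases (i) and (ii) the continuation is regular. In case (iii), let $s'$ be the anchor at $k'$ and let $x'$ be the wait accumulated up to and including index $k'$. Observation 2 and truncation give $\varphi_{s'}\ge\min(\varphi_s+x',W)$. The part after $k'$ is then a regular continuation of $s'$ of cost at most opt. This proves correctness.

There are at most $2K$ searches, each on a grid of at most $2W+2$ values. Store $L_v$ in a balanced tree ordered by $t$, with subtree maxima of $\omega$ and of $\omega-t$. For fixed $(v,j)$, the maximum in (1) takes two range queries: one for $\omega$ over $t\le B(v,j)-W_v$, and one for $\omega-t$ over $B(v,j)-W_v<t\le B(v,j)$. The $\mathcal O(KnW)$ tree operations fit in the stated bound. An optimal schedule is recovered by following predecessors and truncating.

Finally, let $D$ be the product of all denominators in the input and of the nonzero numerators of the slopes of the functions $A_e$. Evaluating an arc, forward or backward, maps $D^{-i}\mathbb Z$ into $D^{-i-2}\mathbb Z$ and moves a time by at most $\max_{e,t}C_e(t)$. All other operations are additions, subtractions and comparisons of times and credits, and credits lie in $[0,W]$. All numbers therefore have polynomial length. □

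## 5 Reading the clock

We now turn to lower bounds. In this section arcs have *prices*, which are affine functions of a parameter $\xi$, and the price of a path is the sum of the prices of its arcs. The parameter will later encode time.

Fix integers $q\ge2$ and $h\ge1$, and let $R=hq$. For a vector of digits $y\in\{0,\dots,q-1\}^h$, set

$$u_j=(4q)^{h-j},\qquad \xi_j=\xi_j(y)=\sum_{i\ge j}y_iu_i,\qquad \xi_{h+1}=0.$$

Note that $0\le\xi_{j+1}\le u_j/4$.

A *strip* is a network whose nodes are arranged in columns, with rows $0,\dots,R$. A *layer* is the set of arcs from one column to the next. Each layer consists of horizontal arcs $r\to r$, and possibly of arcs $r\to r+\sigma$ for a single $\sigma\in\{-1,1\}$. The source and the sink lie in row $0$ of the first and last columns. A strip is planar, with both terminals on the outer face.

**Proposition 2.** *One can construct a strip $H$ with at most $q5^h$ layers and $h$ marked columns, together with positive integers $\gamma_1,\dots,\gamma_h$, with the following property. For every $y$, the minimum price of a source–sink path at $\xi=\xi_1(y)$ is $-\Gamma(y)$, where*

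$$\Gamma(y)=\sum_{j=1}^h\gamma_j(\xi_j^2-\xi_{j+1}^2).$$

*Moreover, every path of that price crosses the $j$-th marked column in row $y_j$, for all $j$. The $\gamma_j$ and the coefficients of the prices are integers of absolute value $R^{\mathcal O(h)}$, and the construction takes time polynomial in $q5^h$.*

Recursive networks with quadratic weights appear in [6, 11, 16], where the aim is to count shortest paths. We also need their exact prices and access to each digit. For this we use the row as a register whose initial content cancels out, in the manner of Ben-Or and Cleve [3].

Let $\beta_j=(16R^2)^{h-j}$. We use two kinds of blocks, and write concatenation as juxtaposition.

- $\mathrm{Sq}(\kappa)$ is one layer of arcs $r\to r$ with price $\kappa r^2$.
- $\mathrm{Guess}_j(\sigma)$, a *guess of level $j$*, has $q-1$ layers. In its $i$-th layer, staying in the same row is free, and moving from $r$ to $r+\sigma$ has price $\beta_ju_j((2i-1)u_j-2\xi)$.

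The cheapest way to make $a$ moves in a guess is to use its first $a$ layers, so we only consider such paths. The guess then has *value* $a$ and price

$$\beta_j(a^2u_j^2-2au_j\xi).\tag{2}$$

This price is smallest when $au_j$ is closest to $\xi$. To obtain $a=y_j$, we must subtract the higher digits from $\xi$. We do so with blocks $\mathrm{Read}_j(\sigma)$, defined by induction on $j$. For $i<j$, let

$$\mathrm{Mul}_i(\kappa)=\mathrm{Sq}(-\kappa)\ \mathrm{Read}_i(+1)\ \mathrm{Sq}(\kappa)\ \mathrm{Read}_i(-1).$$

With $\kappa_i=\beta_ju_ju_i$, set

$$Z_0=\mathrm{Guess}_j(\sigma),\qquad Z_i=\mathrm{Mul}_i(-\sigma\kappa_i)\ Z_{i-1}\ \mathrm{Mul}_i(\sigma\kappa_i),\qquad \mathrm{Read}_j(\sigma)=Z_{j-1}.$$

We call $Z_0$ the *central guess* of $\mathrm{Read}_j(\sigma)$.

Fix $y$ and let $\xi=\xi_1(y)$. A guess of level $i$ is *correct* if its value is $y_i$, and a path is correct if all its guesses are. By induction, a correct path through $\mathrm{Read}_j(\sigma)$ changes the row by $\sigma y_j$, and a correct path through $\mathrm{Mul}_i$ returns to its initial row. The *base price* of a guess of level $i$ is $\beta_i(\xi_{i+1}^2-\xi_i^2)$. The *excess* of a path is its price minus the base prices of its guesses.

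**Lemma 3.** *Whatever its initial row, a path through $\mathrm{Read}_j(\sigma)$ has excess $0$ if it is correct, and at least $\beta_ju_j^2/2$ otherwise.*

*Proof.* We use induction on $j$. Let $a$ be the value of the central guess. Let $x_i$ be the price of the path within $Z_i$, minus the base prices of the non-central guesses of $Z_i$, minus $\beta_j(a^2u_j^2-2au_j\xi_{i+1})$. Then $x_0=0$ by (2). Since $\xi_{i+1}=\xi_i-y_iu_i$, we have

$$x_i=x_{i-1}+X_i+(S_i-2\kappa_iay_i),\tag{3}$$

where $X_i$ is the total excess of the four $\mathrm{Read}_i$ blocks added in $Z_i$, and $S_i$ is the price of the four added $\mathrm{Sq}$ layers.

We claim that $x_i=0$ if all non-central guesses of $Z_i$ are correct, and that $x_i\ge\beta_iu_i^2/4$ otherwise. We prove this by induction on $i$.

In the first case, the two $\mathrm{Mul}_i$ blocks start in rows $r$ and $r+\sigma a$ for some $r$. Hence

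$$S_i=-\sigma\kappa_i(2ry_i+y_i^2)+\sigma\kappa_i\big(2(r+\sigma a)y_i+y_i^2\big)=2\kappa_iay_i,$$

and all three terms of (3) vanish.

In the second case, $x_{i-1}$ and $X_i$ are nonnegative, and one of them is at least $\beta_iu_i^2/2$. Two of the four $\mathrm{Sq}$ layers have nonnegative prices, so

$$S_i-2\kappa_iay_i\ \ge\ -4\kappa_iR^2\ \ge\ -\beta_iu_i^2/4,$$

where we used $\beta_j\le\beta_i/(16R^2)$ and $u_j\le u_i$. The claim follows.

The excess of the whole path equals

$$x_{j-1}+\beta_j\big((au_j-\xi_j)^2-\xi_{j+1}^2\big).$$

The second term is zero if $a=y_j$. Otherwise $|au_j-\xi_j|\ge3u_j/4$, and this term is at least $\beta_ju_j^2(9/16-1/16)$. Together with the claim, this proves the lemma. □

*Proof of Proposition 2.* Let $H$ be the concatenation of $\mathrm{Read}_j(+1)\,\mathrm{Read}_j(-1)$ for $j=1,\dots,h$. The $j$-th marked column is the one between these two blocks. Let $\gamma_j$ be $\beta_j$ times the number of guesses of level $j$ in $H$, so that the base prices sum to $-\Gamma(y)$.

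By induction on $j$, a correct traversal of $\mathrm{Read}_j$ between rows $r$ and $r+y_j$, in either direction, only needs rows in $[r,r+j(q-1)]$. Thus $H$ contains a correct source–sink path. It crosses the marked columns as required, and by Lemma 3 every incorrect path is more expensive.

The block $\mathrm{Read}_j$ has $5^{j-1}$ guesses and $5^{j-1}-1$ layers $\mathrm{Sq}$, hence at most $q5^{j-1}$ layers. The bounds on the size and the coefficients follow. □

## 6 Hardness

We first encode satisfiability with prices, splitting the variables as in Williams [19]. Let $\Psi$ be a CNF formula with $N$ variables and $c=N^{\mathcal O(1)}$ clauses. Split the variables into groups of sizes $N_1$, $N_2$ and $N_3$, with $N_1+N_2\ge1$. Set

$$b=\lceil\log_2N\rceil,\quad q=2^b,\quad h_1=\lceil N_1/b\rceil,\quad h_2=\lceil N_2/b\rceil,\quad h=h_1+h_2.$$

Identify the first group with bits of the last $h_1$ digits of $y$, and the second group with bits of its first $h_2$ digits. Spare bits are ignored. Since $h=\mathcal O(N/\log N)$, the strip $H$ has $2^{o(N)}$ arcs, $\mathcal O(N^2)$ rows and coefficients of $\mathcal O(N)$ bits.

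**Lemma 4.** *In time $2^{N_3+o(N)}$ one can build a layered planar network $H_\Psi$ of pathwidth $\mathcal O(N^2)$, with affine prices of $\mathcal O(N)$ bits, such that at $\xi=\xi_1(y)$:*

1. *the minimum price of a source–sink path is $-c\,\Gamma(y)$ if $y$ extends to a satisfying assignment of $\Psi$;*
2. *every such path has price at least $-c\,\Gamma(y)+1$ otherwise.*

*At most one arc has a decreasing price.*

*Proof.* Fix an assignment $\zeta$ of the third group. For each literal of each clause, take a copy of $H$. If the literal concerns a bit of $y_j$, delete from the $j$-th marked column the rows that falsify it. If it concerns the third group, keep the copy intact when $\zeta$ satisfies it, and delete a whole marked column otherwise. Prices are integer at $\xi_1(y)$. By Proposition 2, the minimum price of the copy is $-\Gamma(y)$ if the literal is true, and at least $-\Gamma(y)+1$ if it is false.

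Compose the literals of each clause in parallel, and the clauses in series. Then compose the networks of all $2^{N_3}$ assignments $\zeta$ in parallel. This gives properties 1 and 2. Series and parallel compositions preserve planarity with terminals on the outer face. For a path decomposition, sweep the copies one after the other. Each bag holds two consecutive columns, the terminals of the current clause, and the two global terminals.

Finally, add the same term $\Lambda\xi$ to every price, with $\Lambda=2^{\mathcal O(N)}$ large enough to make all slopes nonnegative. All source–sink paths have the same number of arcs, so one appended arc cancels the added terms. □

The next lemma turns prices into travel times. Consider a network with $L$ layers in which arc $e$ has a continuous piecewise linear price $\pi_e(\omega)$, defined for $\omega\ge-2L$ and eventually constant. The price of a schedule is $\pi(p,w)=\sum_k\pi_{v_kv_{k+1}}(\omega_k)$, where $\omega_k$ is its cumulative wait.

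**Lemma 5.** *Let $M\ge1$ bound the absolute values and the absolute slopes of all $\pi_e$, and let $\epsilon=1/(4L^2M^2)$. Give each arc $e$ of layer $k$ the travel time*

$$C_e(t)=2+\epsilon\,\pi_e\big(t-2(k-1)\big).$$

*Then Assumption 1 holds, $C_e\ge1$, and every schedule from $o$ to $d$ satisfies $|T(p,w)-2L-\epsilon\pi(p,w)|\le\epsilon/4$.*

*Proof.* The first two claims follow from $\epsilon M\le1$. Each travel time is within $\epsilon M$ of $2$, so $|t_k-2(k-1)-\omega_k|\le\epsilon LM$. The travel time of the $k$-th arc is therefore within $\epsilon^2LM^2$ of $2+\epsilon\pi_e(\omega_k)$. Summing over the $L$ arcs gives the result. □

To apply the lemma to an affine price, we make it constant for $\omega\ge W+1$. No schedule with $|w|\le W$ reaches the new breakpoint, which is convex only if the price is decreasing.

**Theorem 2.** *Assume SETH, and let $\lambda\ge1$ and $\delta\in(0,1)$. No data structure built in $\mathcal O(m^\lambda)$ time answers arrival queries in $\mathcal O(m^{1-\delta})$ time. This holds even if $o$ and $d$ are fixed, the graph is planar and acyclic with pathwidth $\mathcal O(\log^2m)$, all numbers have $\mathcal O(\log m)$ bits, and the travel times are consistent and affine at all times that the queries can reach.*

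*Proof.* Take $N_3=\lfloor N/(2\lambda)\rfloor$, $N_2=0$ and $N_1=N-N_3$. Apply Lemma 5 to $H_\Psi$ with $\xi=\omega$, viewing the departure time as a wait at $o$ bounded by $W=(4q)^h$. Here $M=2^{\mathcal O(N)}$ and $m=2^{N_3+o(N)}$, so $N=\Theta(\log m)$ and the network has the stated form.

By Lemmas 4 and 5, $y$ extends to a satisfying assignment if and only if the query

$$t=\xi_1(y),\qquad t'=t+2L+\epsilon\big(\tfrac12-c\,\Gamma(y)\big)$$

has a positive answer. Each query is computed in time polynomial in $N$. Preprocessing and $2^{N_1}$ queries would thus decide $\Psi$ in time

$$2^{N/2+o(N)}+2^{N-\delta N/(2\lambda)+o(N)}.$$

The saving in the exponent does not depend on the clause width, which contradicts SETH. □

In the last reduction the driver chooses $y$ herself. She writes the low digits with a fractional wait and the high digits with integer waits.

**Theorem 3.** *Assume SETH, and let $\alpha_1,\alpha_2,\alpha_3,\delta>0$. On consistent instances with $K\le z^{\alpha_1}$, $W\le z^{\alpha_2}$ and $m\le z^{\alpha_3}$, where $z$ is a size parameter, no algorithm solves*

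1. WTDSP *in $\mathcal O(z^{\alpha_1+\alpha_2+\alpha_3-\delta})$ time,*
2. DEPARTURE *in $\mathcal O(z^{\alpha_1+\alpha_3-\delta})$ time, or*
3. WTDSP$^I$ *in $\mathcal O(z^{\alpha_2+\alpha_3-\delta})$ time.*

*This holds even for planar acyclic graphs of pathwidth $\mathcal O(\log^2z)$, with $I=\mathcal O(K+m)$ and rational data of $\mathcal O(\log z)$ bits.*

*Proof.* Let $U=(4q)^{h_1}$ and $W=(4q)^{h_2}$, and evaluate all prices at $\xi=U\omega$. Note that $\xi_{h_2+1}(y)<U$, and that $u_j/U$ is an integer for $j\le h_2$. Let $M_0=2^{\mathcal O(N)}$ bound the absolute price of every path of $H_\Psi$ for $0\le\xi\le UW$. The network has three parts in series. Waiting is forbidden except where stated.

- The origin has $W_o=1$ and a single outgoing arc. At each of the $q^{h_1}$ points $\xi=\xi_{h_2+1}(y)$, its price $P(\xi)$ equals $c\sum_{j>h_2}\gamma_j(\xi_j^2-\xi_{j+1}^2)$. This is well defined, because the point determines the last $h_1$ digits. We set $P(U)=M_0+1$, interpolate linearly, and keep $P$ constant outside $[0,U]$.
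- For $j=h_2,\dots,1$, there is a stage of $q$ parallel two-arc routes, indexed by $a\in\{0,\dots,q-1\}$. The first arc of route $a$ has price $c\gamma_j(2au_j\xi+a^2u_j^2)$. Its middle node has waiting bound $au_j/U$, and its second arc has price $0$.
- The last part is $H_\Psi$, whose sink is $d$.

The local bounds along any path sum to at most $W$, so the global bound is never violated.

For a vector $y$, consider the schedules that wait $\xi_{h_2+1}(y)/U$ at $o$, take route $y_j$ in stage $j$, and wait there as long as allowed. They enter stage $j$ with $\xi=\xi_{j+1}$ and pay $c\gamma_j(\xi_j^2-\xi_{j+1}^2)$. They therefore enter $H_\Psi$ with $\xi=\xi_1(y)$, having paid $c\,\Gamma(y)$. By Lemma 4, their minimum price is $0$ if $y$ extends to a satisfying assignment, and at least $1$ otherwise.

Now fix any path. Its price is $P(Uw_1)$ plus an affine function of the waits. It is thus minimized by a schedule in which $Uw_1$ is an interpolation point and every other wait is zero or maximal. If $w_1=1$, the price is at least $1$, since the stages have nonnegative prices. If the wait on a route $a>0$ is zero, switching to route $0$ keeps all cumulative waits and does not increase the price. What remains is a schedule of the form considered above.

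Hence the minimum price is $0$ if $\Psi$ is satisfiable, and at least $1$ otherwise. After applying Lemma 5, $\Psi$ is satisfiable if and only if $\mathrm{opt}\le2L+\epsilon/2$.

The instance is planar and acyclic, with pathwidth $\mathcal O(N^2)$ and numbers of $\mathcal O(N)$ bits. It is built in time $(2^{N_1}+2^{N_3})2^{o(N)}$. Only its first and last arcs have convex breakpoints, so

$$K\le 2^{N_1+o(N)},\qquad W\le 2^{N_2+o(N)},\qquad m\le2^{N_3+o(N)}.$$

It has $\mathcal O(q^{h_1}+m)$ pieces. Attaching to $d$ a dead-end arc with $q^{h_1}$ convex breakpoints ensures $I=\mathcal O(K+m)$ and preserves these bounds.

For statement 1, let $\alpha=\alpha_1+\alpha_2+\alpha_3$ and take $N_i=\alpha_iN/\alpha+\mathcal O(1)$. The instance satisfies the hypotheses with $z=2^{N/\alpha+o(N)}$. The assumed algorithm solves it in time $2^{(1-\delta/\alpha)N+o(N)}$. The construction also saves a constant fraction of the exponent, since $\alpha_1,\alpha_3<\alpha$. This contradicts SETH.

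For statement 2, take $N_2=0$ and $\alpha=\alpha_1+\alpha_3$. Then $W=1$ and only the origin allows waiting, so we have an instance of DEPARTURE. For statement 3, take $N_1=0$ and $\alpha=\alpha_2+\alpha_3$. The schedules associated with the vectors $y$ then have integer waits, so the equivalence also holds for WTDSP$^I$. In both cases the same calculation applies. □
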